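\documentclass{llncs}
\usepackage{amsmath,amssymb}

\let\epsilon\varepsilon
\def\Y{\{0,1\}}
\def\C{\mathcal C}
\def\E{\mathbf E}
\def\bx{\mathbf x}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\kl}{kl}

\begin{document}
\title{On the length of programs produced by computable pattern recognition methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A labelling function that has a $k$-bit program can be learned from $O(k)$
examples by choosing the shortest program that fits them. Ryabko proved that
no computable number of examples suffices for a computable predictor that must
always answer. This obstacle disappears if the learner only has to halt and
print a program, which may loop when the sample is unlucky. We ask how long the
printed program must be.

For $t$-bit objects, with $\log k=o(t)$, and a fixed error $\epsilon<1/2$, the
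answer is $(1+o(1))\,kt/(2\epsilon)$ bits, whatever computable amounts of time
and data are allowed. This length is attained by copying examples into the
program. Below it the probability of success is exponentially small.
Consequently, short lists with short programs, which can be computed for
strings, cannot be computed for labelled samples. For $n$ uniformly distributed
examples the optimal length is $(1+o(1))\frac{k}{2\epsilon}\log(2^t/n)$, and
this many bits about the training objects have to be memorised. Membership
queries reduce the length to $O(k+t)$.
\end{abstract}

\section{Introduction}\label{sec:intro}
In pattern recognition one sees random objects together with their labels and
has to produce a rule for labelling new objects. Suppose that the objects are
strings of $t$ bits and that the labels are computed by an unknown program of
at most $k$ bits. Occam's razor \cite{behw} recommends the shortest program
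consistent with the sample. This method needs only $O(k/\epsilon)$ examples to
reach error $\epsilon$, and the rule it returns has at most $k$ bits. However,
it is not computable.

Ryabko \cite{ry} showed that computable predictors lose the first of these two
advantages: their sample complexity has no computable bound in terms of $k$.
His predictors must return a label for every object after every sample. Let us
demand less. The learner must still halt on every sample, but it only prints a
program, and an object on which that program loops counts as an error. Then
$O(k/\epsilon)$ examples are enough again. The learner prints the sample, along
with an instruction to search for a short program that fits it. Such a rule has
about $kt/\epsilon$ bits and contains all the training data.

This paper is about the second advantage. \emph{How short a rule can a halting
learner print?} There is a reason to expect an answer close to $k$. Ryabko
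derived his theorem from an impossibility result for data compression, and in
compression a small relaxation removes the obstacle. From any string one can
compute a list of quadratic size that contains an almost shortest program for
it \cite{bmvz}; see \cite{bz} for randomised versions. The compressor never
finds out why the string is simple. It records a fingerprint and leaves the
search to the decompressor.

We show that labelled samples have no such fingerprints. If $\log k=o(t)$, the
optimal length of the rule is
$$
(1+o(1))\,\frac{kt}{2\epsilon},
$$
and it is attained by storing about $k/(2\epsilon)$ examples verbatim. For
instance, learning $k$-bit programs on $k$-bit objects with error $0.05$
requires rules of $(10+o(1))k^2$ bits. The lower bound holds for any computable
sample size. It also holds if the learner offers a list of $2^{o(k)}$ programs,
only one of which has to be good.

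Under the uniform distribution extra data does help, and we determine by how
much. With $n$ examples the factor $t$ is replaced by $t-\log n$. Here the lower
bound applies even to the mutual information between the rule and the training
objects, which for Occam's razor is at most $k+1$. Finally, a learner that
chooses its own examples can print $O(k+t)$ bits. So active and passive learning
differ for this resource, whereas the theorem of \cite{ry} covers both.

The computable learning of arbitrary programs was taken up after \cite{ry} by
Soloveichik \cite{sol}, who allows partial hypotheses and lets the learner
decide when to stop sampling. Computable learning of fixed classes is studied
in \cite{aab,ste,dkrs}. These works concern learnability and sample size. The
relation between learning and short hypotheses is the subject of
\cite{behw,ltv}. Lower bounds for short lists are known when the input is itself
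a program \cite{ver,tz}; in our problem the input is an explicit finite table.
We know of no earlier work that determines the length considered here.

Another related line of research shows that some statistical problems force
every learner to memorise data \cite{bbfst}. Feldman, Kornowski and Lyu
\cite{fkl} obtain trade-offs between memorisation and sample size from strong
data processing inequalities, and we use the same measure and the same kind of
inequality. In our setting the statistical problem needs little memorisation,
and the excess is caused by the requirement to halt. Our reduction leads to a
problem of recognising a random pattern from a compressed observation, of the
type studied in \cite{wo}. Storing a subsample is also known to be an
essentially optimal sketch for itemset frequencies \cite{lmtu}. Sources of
individual techniques are given where they are used.

\section{Preliminaries}\label{sec:pre}
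Logarithms are binary, and $|\pi|$ is the length of a binary string $\pi$. We
write $H$ for entropy, $I$ for mutual information, $H_2$ for the binary entropy
function, and $\kl(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. Hoeffding's
inequality \cite{hoe} says that a sum of $n$ independent $[0,1]$-valued
variables exceeds its mean by $a$ or more with probability at most
$e^{-2a^2/n}$. The same bound holds for the lower tail, and for $n$ draws
without replacement.

Fix a partial recursive function $U$ such that for every partial recursive $V$
there is a string $w$ with $U(wq,x)=V(q,x)$ for all $q,x$. The \emph{program}
$\pi$ computes $U(\pi,\cdot)$. As in \cite{ry}, a \emph{labelling function} is a
$\Y$-valued function $\eta$ whose domain is $\Y^t$ for some $t$, and $l(\eta)$
is the length of its shortest program.

All limits are taken as $k\to\infty$. We fix a rational $\epsilon\in(0,1/2)$ and
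a total recursive function $t=t(k)$ tending to infinity, and put
$$
X:=\Y^t,\qquad m:=2^t,\qquad \C_k:=\{\eta:X\to\Y\ :\ l(\eta)\le k\}.
$$
For a distribution $P$ on $X$, let $\err_P(\pi,\eta)$ be the $P$-probability
that $U(\pi,x)$ is undefined or differs from $\eta(x)$. We use the same notation
for functions in place of programs, and omit $P$ when it is uniform.

A \emph{learner} is an algorithm that receives $k$, a sample
$(x_1,y_1),\dots,(x_n,y_n)$ of elements of $X\times\Y$, and a string of fair
coin tosses, and prints a program $\pi$. The sample size $n=n(k)\ge1$ and the
number of tosses are total recursive functions of $k$, chosen by the learner.
The learner must halt on all such inputs. Any method with a computable bound on
its running time can be put in this form by adding a clock. The programs it
prints need not halt. When the \emph{target} is $\eta$ and the distribution is
$P$, the objects $\bx=(x_1,\dots,x_n)$ are independent with law $P$, and
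$y_i=\eta(x_i)$.

Run all programs of length at most $k$ on all objects of $X$ in parallel.
Whenever a program has returned a value in $\Y$ on every object, write down its
table. We call the result the \emph{standard sequence}. It has fewer than
$2^{k+1}$ terms and includes every member of $\C_k$. An algorithm generating it
is not told when the last term has appeared.

\section{Main results}\label{sec:main}
We begin with the simple learner from the introduction. It combines the counting
argument of \cite{behw} with a parallel search like that of \cite{sol}.

\begin{proposition}\label{th:easy}
There is a learner with $n=\lceil k/\epsilon\rceil$ and
$|\pi|\le n(t+1)+O(\log k)$ such that, for all $\eta\in\C_k$ and all $P$, we have
$\err_P(\pi,\eta)\le\epsilon$ with probability at least $1-2^{k+1}e^{-k}$.
\end{proposition}
\begin{proof}
The program contains $k$ and the sample. It waits for the first term of the
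standard sequence that agrees with the sample, and evaluates it. A given term
with error above $\epsilon$ agrees with the sample with probability at most
$(1-\epsilon)^n\le e^{-k}$.\qed
\end{proof}

A method that carried out this search itself could print $k$ bits, but it would
not halt on every sample. Our main theorem says that, for a method that halts,
the factor $t$ cannot be avoided.

\begin{theorem}\label{th:main}
Let $\log k=o(t)$ and $0<\beta<1/(2\epsilon)$. There is $c>0$, depending only on
$\epsilon$ and $\beta$, such that for every learner and all sufficiently large
$k$ there are $\eta\in\C_k$ and a distribution $P$ for which
$$
\Pr\{|\pi|\le\beta kt\ \text{ and }\ \err_P(\pi,\eta)\le\epsilon\}\le2^{-ck}.
$$
\end{theorem}

The function $t(k)$ may grow as fast as any recursive function. Hence, for a
method that handles objects of all lengths, no computable function of $k$ alone
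bounds the length of its rules.

\begin{corollary}\label{th:list}
Let $t$, $\beta$ and $c$ be as in Theorem~\ref{th:main}. Let a total recursive
function assign to $k$ and a sample a list of at most $2^{ck}$ programs. For all
sufficiently large $k$ there is a sample of $O(kt)$ examples, labelled by a
function from $\C_k$, such that every program of length at most $\beta kt$ in
its list errs on more than a fraction $\epsilon$ of these examples.
\end{corollary}

The list of all programs of length at most $k$ contains one that makes no
errors. Thus the best possible list has size $2^{\Theta(k)}$. For $t=k$ the
sample occupies $O(k^3)$ bits, so the polynomial lists of \cite{bmvz} have no
analogue for partial tables, even with errors allowed and with a large loss in
length.

The distribution in Theorem~\ref{th:main} depends on the learner. For the
uniform distribution there is a trade-off with the sample size. Define the
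\emph{memorisation} $M(\eta):=I(\pi;\bx)$, where the target $\eta$ is fixed and
the objects are uniform. Since $\eta$ is fixed, this counts only information
about which objects happened to be drawn.

\begin{theorem}\label{th:mem}
Consider a learner with $n\ge k$, and put $\lambda:=\log(2^t/n)$. Suppose that
$\lambda\to\infty$ and $t=o(k\lambda)$. Let $\delta\in(0,1)$, and suppose that
for all large $k$ and all $\eta\in\C_k$ the learner achieves
$\err(\pi,\eta)\le\epsilon$ with probability at least $1-\delta$ under the
uniform distribution. Then
$$
\max_{\eta\in\C_k}M(\eta)\ge(1-\delta-o(1))\,\frac{k\lambda}{2\epsilon},
$$
and the same bound holds for $\max_{\eta\in\C_k}\E|\pi|$.
\end{theorem}

The conditions on $\lambda$ hold, for example, whenever $n\le2^{0.99t}$. They
also hold whenever $t=O(k)$ and $n=o(2^t)$.

One cannot prove these theorems by diagonalising against the printed programs,
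since one cannot tell what they compute. Instead we find a small family of
targets on which the learner fails under \emph{every} interpretation of its
output. This property can be checked effectively, so the members of the first
such family have short programs.

Fix a learner and a rational $\alpha\in(2\epsilon,1)$. Put
$\kappa:=k-\lceil3\log k\rceil$ and $N:=2^\kappa$. A \emph{family} is a tuple
$F=(D,\eta_1,\dots,\eta_N)$, where $D\subseteq X$ has $\lceil\alpha m\rceil$
elements and the functions $\eta_j:X\to\Y$ coincide outside $D$. Let $G$ consist
of $D$ and these common values. Let $L(F)$ be the maximum, over $g:X\to\Y$, of
the number of $j$ with $\err(g,\eta_j)\le\epsilon$.

Let $\mu_\eta(\rho)$ be the probability that the learner prints $\rho$ when the
target is $\eta$ and the objects are uniform. For $\ell\le\infty$ define
\begin{equation}\label{eq:s}
s_\ell(F):=\frac1N\sum_{|\rho|\le\ell}\ \max_{g:X\to\Y}\
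\sum_{j:\ \err(g,\eta_j)\le\epsilon}\mu_{\eta_j}(\rho),
\end{equation}
and let $g(\rho,F)$ be the first function attaining the maximum.

We use the following \emph{random experiment}. Choose a family $F$ and an index
$J\in\{1,\dots,N\}$ uniformly and independently. Run the learner with target
$\eta:=\eta_J$ on uniform objects $\bx$, obtaining $\pi$. Then $\eta$ is uniform
on $\Y^X$, and $D$ is independent of $(\eta,\bx,\pi)$. Given $\eta$, the pair
$(F,J)$ is independent of $(\bx,\pi)$. If $W$ denotes the event
$\err(g(\pi,F),\eta)\le\epsilon$, then
$s_\ell(F)=\Pr(W,\ |\pi|\le\ell\mid F)$.

\begin{lemma}\label{th:fam}
Let $k=o(m)$.
\begin{itemize}
\item[(a)] The rational number $s_\ell(F)$ is computable from $k,\ell,F$. For at
least one of the targets $\eta_j$, the probability that $|\pi|\le\ell$ and
$\err(\pi,\eta_j)\le\epsilon$ is at most $s_\ell(F)$.
\item[(b)] If an algorithm produces a family from each large $k$, then for all
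large $k$ all members of that family belong to $\C_k$.
\item[(c)] $\E(L(F)\mid G)=O(1)$, uniformly in $G$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) There are finitely many samples and coin sequences, and the learner halts on
each. So $\mu_\eta$ is a finite table of rationals computable from $k$ and
$\eta$. Each program $\rho$ gives a function $X\to\Y$ if we replace undefined or
illegal values by $0$, and this does not increase its error against any target.
Substituting these functions for $g$ in (\ref{eq:s}) shows that the average over
$j$ of the probabilities in question is at most $s_\ell(F)$.

(b) The function $\eta_j$ is determined by $k$ and $j$. Hence
$l(\eta_j)\le\kappa+2\log k+O(1)\le k$.

(c) Given $G$, the restrictions of the $\eta_j$ to $D$ are independent and
uniform. Put $a:=2(\alpha/2-\epsilon)^2$ and $L:=\lceil4/a\rceil$. By Hoeffding's
inequality, a fixed function on $D$ differs from $\eta_j$ in at most
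$\epsilon m$ places with probability at most $2^{-am}$. Therefore, once
$k\le am/2$,
$$
\Pr(L(F)\ge L\mid G)\le2^m(N2^{-am})^L\le2^{-m}.
$$
It follows that $\E(L(F)\mid G)\le L+N2^{-m}\le L+1$.\qed
\end{proof}

The next lemma is the main step. Its proof shows that a program of $\ell$ bits
says essentially no more about a random target than $\ell/t$ examples do. Only a
fraction $\alpha$ of these examples fall in $D$, and about $k$ such examples are
needed to identify $J$. The decomposition we use is a spread approximation in
the sense of \cite{kz}; a similar device appears in \cite{glmwz}.

\begin{lemma}\label{th:unif}
Let $\log k=o(t)$ and let $0<\beta<1/(2\epsilon)$ be rational. There is $c_0>0$,
depending only on $\epsilon$ and $\beta$, with the following property. For every
learner with $\log n=o(t)$ and all large $k$, there is $\eta\in\C_k$ such that
under the uniform distribution
$$
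\Pr\{|\pi|\le\beta kt\ \text{ and }\ \err(\pi,\eta)\le\epsilon\}\le2^{-c_0k}.
$$
\end{lemma}
\begin{proof}
Choose $\alpha$ so that $\alpha\beta<1$, and put $\ell:=\lfloor\beta kt\rfloor$.
It is enough to show that in the random experiment
\begin{equation}\label{eq:goal}
\E s_\ell(F)=\Pr(W,\ |\pi|\le\ell)\le2^{-c_0k}.
\end{equation}
Indeed, we can then apply parts (a) and (b) of Lemma~\ref{th:fam} to the first
family that minimises $s_\ell$.

Let $R:=\{(x_i,y_i):i\le n\}$. For any set $T\subseteq X\times\Y$ we have
$\Pr(T\subseteq R)\le(n/m)^{|T|}$. Given $R$ and $\pi$, the target is uniform
among the functions that agree with $R$.

\emph{Decomposition.} For each $\rho$ with $|\rho|\le\ell$, start with the event
$A:=\{\pi=\rho\}$ and repeat the following while $\Pr(A)\ge2^{-\ell-k}$. Take a
set $T$ that is maximal under inclusion subject to
$$
\Pr(T\subseteq R\mid A)\ge n^{-|T|}.
$$
Such a set exists because the empty set satisfies the inequality. Call
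$B:=A\cap\{T\subseteq R\}$ a \emph{cell} with \emph{core} $T$, and replace $A$ by
$A\setminus B$. Each step removes at least one possible value of $R$, so the
process ends. The cells are disjoint events determined by $(R,\pi)$. They cover
$\{|\pi|\le\ell\}$ apart from an event of probability at most
$2^{\ell+1}2^{-\ell-k}=2^{1-k}$.

Fix a cell $B$, with program $\rho$ and core $T$. Since
$2^{-\ell-k}n^{-|T|}\le\Pr(B)\le(n/m)^{|T|}$, we have
\begin{equation}\label{eq:core}
|T|\le\frac{\ell+k}{t-2\log n}\le(\beta+o(1))k.
\end{equation}
By the maximality of $T$,
\begin{equation}\label{eq:spread}
\Pr(V\subseteq R\mid B)\le n^{-|V|}\quad\text{for every $V$ disjoint from $T$.}
\end{equation}

\emph{A cell reveals little beyond its core.} Let $C$ be the event that $\eta$
agrees with $T$, and let $Q:=\Pr(\,\cdot\mid C)$. The law of $\eta$ given $B$ has
density
$$
f(\zeta)=\E\big(2^{|R\setminus T|}\,\mathbf 1\{\zeta\text{ agrees with }R\}\bigm|B\big)
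$$
with respect to its law under $Q$. Let $R$ and $R'$ be independent, each with
the law of $R$ given $B$. The $Q$-probability that $\eta$ agrees with both is
either $0$ or $2^{-|(R\cup R')\setminus T|}$. So (\ref{eq:spread}) gives
$$
\E_Qf(\eta)^2\le\E\,2^{|(R\cap R')\setminus T|}
=\E\sum_{V\subseteq R\setminus T}\Pr(V\subseteq R')\le(1+1/n)^n\le e.
$$
Let $W_\rho$ be the event $\err(g(\rho,F),\eta)\le\epsilon$. It depends only on
$(F,J)$, and it coincides with $W$ on $B$. Conditioning on $B$ or on $C$ does not
change the law of $(F,J)$ given $\eta$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\Pr(W\mid B)=\E_Q\big(f(\eta)\mathbf 1_{W_\rho}\big)\le\sqrt{e\,Q(W_\rho)}.
\end{equation}

\emph{The core does not identify the target.} Let $Y$ be the number of objects
of $T$ that lie in $D$. For each value of $G$ compatible with $T$ we have
$\Pr(C\mid G)=2^{-Y}$. As $J$ is independent of $F$, Lemma~\ref{th:fam}(c) yields
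$$
Q(W_\rho\mid G)\le2^Y\Pr(W_\rho\mid G)\le2^Y\,\E(L(F)\mid G)/N=O(2^{Y-\kappa}).
$$
Under $Q$ the set $D$ is still uniform. Thus $Y$ is hypergeometric with $|T|$
draws, and by (\ref{eq:core}) its mean is at most $(\alpha\beta+o(1))k$. Put
$\theta:=(1-\alpha\beta)/2$. Hoeffding's inequality gives
$$
Q(W_\rho)\le Q\{Y>(1-\theta)k\}+O(2^{(1-\theta)k-\kappa})
\le e^{-(2\theta^2/\beta-o(1))k}+2^{-(\theta-o(1))k}.
$$
This bound is uniform over the cells. Together with (\ref{eq:cs}) and the bound
$2^{1-k}$ on the uncovered part, it proves (\ref{eq:goal}).\qed
\end{proof}

\emph{Proof of Theorem~\ref{th:main} and Corollary~\ref{th:list}.}
Increasing $\beta$, we may assume that it is rational. Choose a rational
$\epsilon'\in(\epsilon,1/2)$ with $\beta<1/(2\epsilon')$. Let $c_0$ be the
constant of Lemma~\ref{th:unif} for $\epsilon'$ and $\beta$, and put
$c:=\min(c_0,1)/2$. Let $n_0$ be the least power of two that is at least
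$(\beta+2)kt/(\epsilon'-\epsilon)^2$. Then $\log n_0=o(t)$. For a sample $S$, let
$P_S$ be the empirical distribution of its objects.

Consider any learner with sample size $n_0$, and let $\eta\in\C_k$ be the target
given by Lemma~\ref{th:unif} for $\epsilon'$. Draw $S$ with uniform objects. A
fixed program $\rho$ with $\err(\rho,\eta)>\epsilon'$ has
$\err_{P_S}(\rho,\eta)\le\epsilon$ with probability at most
$e^{-2(\epsilon'-\epsilon)^2n_0}\le2^{-(\beta+2)kt}$. So the probability that
this happens for some $\rho$ of length at most $\beta kt$ is at most $2^{-k}$.
Consequently, for large $k$,
\begin{equation}\label{eq:fit}
\Pr\{|\pi|\le\beta kt,\ \err_{P_S}(\pi,\eta)\le\epsilon\}
\le2^{-c_0k}+2^{-k}<2^{-ck-1}.
\end{equation}
By averaging, there is a fixed sample $S$, labelled by $\eta$, for which
(\ref{eq:fit}) holds with the probability taken over the coins alone.

Now take an arbitrary learner, with sample size $n$. Build a learner with sample
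size $n_0$ that draws $n$ examples from its sample $S$, uniformly with
replacement, and runs the given learner on them. This simulates exactly the run
of the given learner under $P_S$. So (\ref{eq:fit}) proves the theorem, with
$P=P_S$.

For the corollary, let the learner compute the list and print its entry whose
number is a random $k$-bit integer reduced modulo the size of the list. (If the
list is empty, it prints anything.) Each entry is printed with probability at
least $2^{-ck-1}$. By (\ref{eq:fit}), no entry for the sample $S$ is both short
and accurate on $S$.\qed

\medskip
The decomposition above loses $2\log n$ bits per example. To get the exact
dependence on $n$ in Theorem~\ref{th:mem}, we work with one object at a time.
The next lemma is a strong data processing inequality for an erased bit.
Inequalities for this pair of variables are studied in \cite{nw}; we give a
direct proof of the form we need.

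\begin{lemma}\label{th:bit}
Let $B$ be a uniform bit, and let $Z$ be an independent bit with $\Pr(Z=1)=p$,
where $a:=\log\frac1{ep}\ge1$. Let $\pi$ take finitely many values and be
independent of $B$ given $Z=0$. Then $a\,I(\pi;B)\le I(\pi;Z\mid B)$.
\end{lemma}
\begin{proof}
By the chain rule, the claim is that $(1+a)I(\pi;B)\le I(\pi;Z,B)$. Put
$$
\psi(u):=1-H_2\Big(\frac{1+u}2\Big)=\log e\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}.
$$
Then $0\le\psi\le1$, and $\psi(qu)\le q^2\psi(u)$ for $q\in[0,1]$.

Condition on a value of $\pi$. Let $q$ be the conditional probability of $Z=1$,
and let $(1+u)/2$ be the conditional probability of $B=1$ given also $Z=1$. Given
$Z=0$, the bit $B$ remains uniform. So $I(\pi;B)$ is the mean of $\psi(qu)$, and
$I(\pi;Z,B)$ is the mean of $\kl(q,p)+q\psi(u)$. It suffices to prove
$$
q\big((1+a)q-1\big)\psi(u)\le\kl(q,p).
$$
This is clear if $q\le1/(1+a)$. Otherwise, use $\psi\le1$ and
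$$
\kl(q,p)\ge q\log\frac qp+(1-q)\log(1-q)\ge q\log\frac qp-q\log e=q(a+\log q).
$$
It remains to check that $(1+a)q-1\le a+\log q$ on $[1/(1+a),1]$. At $q=1$ this
is an equality. At the left endpoint it says $\log(1+a)\le a$, which holds for
$a\ge1$. Concavity of the logarithm gives the rest.\qed
\end{proof}

\begin{lemma}\label{th:sum}
Let $\lambda':=\log\frac m{en}\ge1$, and let $\eta_{-x}$ be the restriction of
$\eta$ to $X\setminus\{x\}$. In the random experiment,
$$
\lambda'\sum_{x\in X}I(\pi;\eta(x)\mid\eta_{-x})\le I(\pi;\bx\mid\eta)+t+3.
$$
\end{lemma}
\begin{proof}
Let $Z_x$ indicate that $x$ occurs in the sample, and put $Z:=(Z_x)_{x\in X}$ and
$p:=\E Z_x\le n/m$. Conditionally on $\eta_{-x}$, Lemma~\ref{th:bit} applies to
$\eta(x)$, $Z_x$ and $\pi$. So the left side is at most
$$
\sum_xI(\pi;Z_x\mid\eta)\le mH_2(p)-H(Z\mid\pi,\eta)
=I(\pi;Z\mid\eta)+mH_2(p)-H(Z).
$$
As $Z$ is a function of $\bx$, it remains to bound $mH_2(p)-H(Z)$.

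Let $q:=\frac1m\sum_xZ_x$. Given $q$, the vector $Z$ is uniform among
$\binom m{qm}\ge2^{mH_2(q)}/(m+1)$ vectors. The $Z_x$ are negatively correlated,
since $(1-2/m)^n\le(1-1/m)^{2n}$. Hence $\E(q-p)^2\le p(1-p)/m$. Using $\E q=p$
and $\kl(q,p)\le\frac{(q-p)^2}{p(1-p)}\log e$, we get
$$
mH_2(p)-H(Z)\le m\,\E\kl(q,p)+\log(m+1)\le\log e+\log(m+1)\le t+3.
$$
\qed
\end{proof}

\emph{Proof of Theorem~\ref{th:mem}.}
Fix a rational $\alpha\in(2\epsilon,1)$ and consider the random experiment. We
have $k\le n=o(m)$, so Lemma~\ref{th:fam} applies. Write $s:=s_\infty$. Given $F$
and $\pi$, the event $W$ confines $J$ to at most $L(F)$ values. Thus
$$
H(J\mid\pi,F)\le1+\E\log L(F)+(1-\E s(F))\kappa,
$$
and by Lemma~\ref{th:fam}(c) this gives $\kappa\,\E s(F)\le I(\pi;J\mid F)+O(1)$.

Since $G$ is a function of $F$, and $\pi$ depends on $(F,J)$ only through $\eta$,
$$
I(\pi;J\mid F)\le I(\pi;F,J\mid G)=I(\pi;\eta\mid G)
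\le\frac{|D|}m\sum_{x\in X}I(\pi;\eta(x)\mid\eta_{-x}).
$$
For the last step, fix $D$, which is independent of $(\eta,\pi)$, and expand by
the chain rule over $x\in D$. The term for $x$ is $1$ minus the entropy of
$\eta(x)$ given $\pi$ and a part of $\eta_{-x}$. It is therefore at most
$1-H(\eta(x)\mid\pi,\eta_{-x})=I(\pi;\eta(x)\mid\eta_{-x})$. Now average over $D$.

Put $\bar M(F):=\frac1N\sum_jM(\eta_j)$, so that
$\E\bar M(F)=I(\pi;\bx\mid\eta)$. By Lemma~\ref{th:sum}, there is an integer $b$
such that for all large $k$ the quantity
$$
\kappa\,s(F)-\frac{|D|}{m\lambda'}\big(\bar M(F)+t+3\big)
$$
has mean less than $b$. This quantity is a real number computable from $k$ and
$F$. Approximating it for all families in parallel, we can find a family for which
it is less than $b$. By Lemma~\ref{th:fam}(b), the members of this family lie in
$\C_k$ for large $k$. By Lemma~\ref{th:fam}(a), it follows that
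$s(F)\ge1-\delta$. Hence
$$
\bar M(F)\ge\frac{m\lambda'}{|D|}\big((1-\delta)\kappa-b\big)-t-3
=(1-\delta-o(1))\frac{k\lambda}\alpha.
$$
Since $\alpha$ can be taken arbitrarily close to $2\epsilon$, the first claim
follows. The second follows from
$M(\eta)\le H(\pi)\le\E|\pi|+H(|\pi|)\le\E|\pi|+\log(e(\E|\pi|+1))$.\qed

\section{On tightness of the lower bounds}\label{sec:tight}
We now show that the constant $1/(2\epsilon)$ is correct in both theorems. We
also consider \emph{active} learners, which are given the labels of objects of
their own choice.

\begin{theorem}\label{th:upper}
Let $\gamma>0$ be rational. In each of the following cases there is a learner
whose output, with probability $1-o(1)$ uniformly in $\eta\in\C_k$, computes a
labelling function with error at most $\epsilon$. The bounds on $|\pi|$ hold on
every run, for all large $k$.
\begin{itemize}
\item[(a)] The distribution is arbitrary, the convergence being uniform in it,
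$n=\lceil(1+\gamma)k/(2\epsilon)\rceil$, and $|\pi|\le(1+\gamma)kt/(2\epsilon)$.
\item[(b)] The distribution is uniform, $n\ge(1+\gamma)k/(2\epsilon)$ is any
recursive sample size such that $\lambda=\log(2^t/n)\to\infty$ and
$t=o(k\lambda)$, and $|\pi|\le(1+\gamma)k\lambda/(2\epsilon)$.
\item[(c)] The distribution is uniform, the learner is active and asks for $O(k)$
labels, and $|\pi|=O(k+t)$.
\end{itemize}
\end{theorem}

The factor $1-\delta$ in Theorem~\ref{th:mem} is also correct. Indeed, the learner
in (b) may print the empty string with probability slightly below $\delta$.

To save the factor $2$ over Proposition~\ref{th:easy}, we use randomised halving,
which loses half a mistake per bit of information \cite{hks,cb}, and convert it
to a batch method, with a validation step as in \cite{lit}. The difficulty is
that halving takes a vote over the whole class, and the printed program never
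knows that it has seen the whole standard sequence.

\begin{lemma}\label{th:dec}
Let $n_1:=\lceil(1+\gamma/2)k/(2\epsilon)\rceil$. There is an algorithm, the
\emph{decoder}, that receives $k$, a sample of size $n_1$ and a random seed of
$2t$ bits, reads functions $g_1,g_2,\ldots:X\to\Y$ one at a time, and has the
following property. Suppose that the sequence has fewer than $2^{k+1}$ terms and
includes the target $\eta$. Then with probability $1-o(1)$ the decoder halts,
without asking for a term beyond the last, and outputs $h:X\to\Y$ with
$\err_P(h,\eta)\le\epsilon$. The convergence is uniform in the sequence, in
$\eta$ and in $P$.
\end{lemma}
\begin{proof}
Reserve the last $\lceil\sqrt k\,\rceil$ examples for validation, and call the
first $r$ examples, that is, all the others, the training examples. Put
$\epsilon_0:=\epsilon/(1+\gamma/2)$ and $\Delta:=(\epsilon-\epsilon_0)/4$. Note
that $(k+1)/(2r)\to\epsilon_0$.

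Let $\Phi(q)$ be $\frac12+(q-\frac12)\log e$, truncated to $[0,1]$. This function
is $2$-Lipschitz and satisfies $\Phi(1-q)=1-\Phi(q)$. The convex function
$\frac12\log\frac1q$ is nonnegative on $(0,1]$ and lies above its tangent at
$1/2$, so
\begin{equation}\label{eq:link}
1-\Phi(q)\le\tfrac12\log\tfrac1q.
\end{equation}

At stage $s$ the decoder has read $g_1,\dots,g_s$. For $0\le i\le r$, let $V_i^s$
be the set of $j\le s$ such that $g_j$ agrees with the first $i$ examples. If
$V_r^s\ne\emptyset$, let $q_i^s(x)$ be the fraction of $j\in V_i^s$ with
$g_j(x)=1$, and put
$$
f^s(x):=\frac1r\sum_{i=0}^{r-1}\Phi(q_i^s(x)).
$$
Identify $X$ with the field of $m$ elements, and the seed with a pair $(a,b)$ of
its elements. Read $u(x):=ax+b$ as an integer in $[0,m)$. These values are uniform
and pairwise independent. Define $h^s(x)$ to be the observed label if $x$ is a
training object, and $\mathbf 1\{u(x)<mf^s(x)\}$ otherwise. All comparisons
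involved are decidable, because $\log e$ is computable and irrational.

Call a stage $s$ with $V_r^s\ne\emptyset$ a \emph{test stage} if it is the first
such stage, or if $|V_i^s|\ge(1+1/k)|V_i^{s'}|$ for some $i<r$, where $s'$ is the
previous test stage. The decoder outputs $h^s$ at the first test stage at which
the error rate of $h^s$ on the validation examples is at most
$\epsilon_0+2\Delta$.

For the analysis, define the test stages along the whole sequence, whether or not
the decoder has stopped. The sum $\sum_{i<r}\log|V_i^s|$ lies in $[0,r(k+1)]$ and
grows by at least $1/k$ between test stages. So there are $O(k^3)$ of them. These
stages and their functions $h^s$ do not depend on the validation examples. By
Hoeffding's inequality, with probability $1-o(1)$ all their validation errors are
within $\Delta$ of the true errors. In that case any output has error below
$\epsilon$. It remains to show that the last test stage $s^*$ satisfies
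$\err_P(h^{s^*},\eta)\le\epsilon_0+\Delta$ with probability $1-o(1)$, since the
decoder then stops by stage $s^*$.

Omit the superscript when $s$ is the length of the sequence. By (\ref{eq:link}),
$$
\xi_i:=|\Phi(q_{i-1}(x_i))-y_i|\le\frac12\log\frac{|V_{i-1}|}{|V_i|},
\qquad\text{so}\qquad\sum_{i=1}^r\xi_i\le\frac{k+1}2.
$$
As $\eta$ is $\Y$-valued, the average over $i$ of
$\E(\xi_i\mid x_1,\dots,x_{i-1})$ equals $\sum_xP(x)|f(x)-\eta(x)|$. It differs
from $\frac1r\sum_i\xi_i$ by an average of $r$ martingale differences bounded by
$1$, which has second moment at most $1/r$. Moreover, for $i<r$ we have
$V_i^{s^*}\subseteq V_i$ and $|V_i|<(1+1/k)|V_i^{s^*}|$. Hence
$|q_i^{s^*}-q_i|\le1/k$ and $|f^{s^*}-f|\le2/k$. It follows that, with probability
$1-o(1)$,
$$
\sum_xP(x)|f^{s^*}(x)-\eta(x)|\le\epsilon_0+\Delta/2.
$$
Given the training examples, the mean of $\err_P(h^{s^*},\eta)$ over the seed
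exceeds the left side by at most $1/m$. By pairwise independence, its variance is
at most the sum of $P(x)^2$ over the objects not seen in training. The
expectation of that sum is $\sum_xP(x)^2(1-P(x))^r\le1/r$. Chebyshev's inequality
completes the proof.\qed
\end{proof}

\emph{Proof of Theorem~\ref{th:upper}.}
In each case the printed program reconstructs $k$, a sample of size $n_1$ and a
seed. On input $x\in X$ it runs the decoder on the standard sequence and returns
$h(x)$. On other inputs it loops.

(a) Store the first $n_1$ examples and the seed as they are. This takes
$n_1(t+1)+2t+O(\log k)$ bits.

(b) Suppose first that the learner and the program share a random triple $\omega$,
consisting of a uniform ordering of $X$, a uniform $z\in X^{n_1}$ and a seed, all
independent. Put $K:=\min(m,\lceil4n_1m/n\rceil)$. The learner gives up, and
prints the empty string, unless at least $n_1$ of the first $K$ objects in the
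ordering occur in its sample.

This happens with probability $o(1)$. The expected number of repetitions in the
sample is at most $n^2/m=o(n)$, so with probability $1-o(1)$ it has at least
$\max(n_1,n/2)$ distinct objects. If $K=m$, that is enough. Otherwise the number
of them among the first $K$ is hypergeometric with mean at least $2n_1$ and
variance at most its mean, and Chebyshev's inequality applies.

If the learner does not give up, let $w_1,\dots,w_{n_1}$ be the first $n_1$
objects in the ordering that occur in the sample. The learner stores their labels
and the set of their positions. This takes
$$
n_1+\Big\lceil\log\binom K{n_1}\Big\rceil\le n_1(\lambda+O(1))
$$
bits. The program replaces every occurrence of the $j$th distinct value of $z$ by
$w_j$, for each $j$, and passes the resulting objects with their labels to the
decoder. By symmetry, given that the learner does not give up, $(w_j)$ is a
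uniform sequence of distinct objects, independent of $z$ and of the seed. So the
decoder receives independent uniform objects, and Lemma~\ref{th:dec} applies.

We remove the shared randomness by Newman's argument \cite{new}. Call a sequence of
fewer than $2^{k+1}$ functions $X\to\Y$, with one term marked as the target, a
\emph{scenario}. There are at most $2^{m2^{k+2}}$ scenarios. For each scenario and
each $\omega$, the probability over the sample that the scheme fails, when the
decoder reads this sequence, is a computable rational. (A request for a term beyond
the last counts as a failure.) Its mean over $\omega$ is $o(1)$, uniformly in the
scenario.

Draw $2^d$ independent values of $\omega$, where $d:=k+t+2+\lceil2\log k\rceil$.
For a given scenario, the average failure probability over these values exceeds
its mean by more than $1/k$ with probability at most $\exp(-m2^{k+3})$. So some
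table of $2^d$ values has excess at most $1/k$ in all scenarios at once. The first
such table is computable from $k$. The learner picks a random entry and stores its
$d$-bit index. The total length is
$$
n_1(\lambda+O(1))+k+t+O(\log k)\le(1+\gamma/2+o(1))\frac{k\lambda}{2\epsilon}.
$$

(c) Let $\omega$ consist of a uniform $z\in X^{n_1}$ and a seed. The learner asks
for the labels of $z_1,\dots,z_{n_1}$ and stores them. Replace $\omega$ by an index
into a table, as in (b). The length is $n_1+k+t+O(\log k)$.\qed

\medskip
Parts (b) and (c) show where the length comes from. The labels cost only $O(k)$
bits. The rest is spent on telling the program which objects these labels belong
to, and by Theorem~\ref{th:mem} a halting learner that cannot choose its objects
has to record that much about them.

\begin{thebibliography}{99}
\bibitem{aab} S.~Agarwal, N.~Ananthakrishnan, S.~Ben-David, T.~Lechner, R.~Urner.
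On learnability with computable learners. ALT, 2020.
\bibitem{bmvz} B.~Bauwens, A.~Makhlin, N.~Vereshchagin, M.~Zimand.
Short lists with short programs in short time. CCC, 2013. arXiv:1301.1547.
\bibitem{bz} B.~Bauwens, M.~Zimand. Linear list-approximation for short programs
(or the power of a few random bits). CCC, 2014. arXiv:1311.7278.
\bibitem{behw} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, M.~Warmuth.
Occam's razor. Information Processing Letters 24, 1987.
\bibitem{bbfst} G.~Brown, M.~Bun, V.~Feldman, A.~Smith, K.~Talwar.
When is memorization of irrelevant training data necessary for high-accuracy
learning? STOC, 2021.
\bibitem{cb} N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~Helmbold, R.~Schapire,
M.~Warmuth. How to use expert advice. Journal of the ACM 44, 1997.
\bibitem{dkrs} V.~Delle Rose, A.~Kozachinskiy, C.~Rojas, T.~Steifer.
Find a witness or shatter: the landscape of computable PAC learning. COLT, 2023.
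\bibitem{fkl} V.~Feldman, G.~Kornowski, X.~Lyu. Trade-offs in data memorization
via strong data processing inequalities. arXiv:2506.01855, 2025.
\bibitem{glmwz} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, D.~Zuckerman.
Rectangles are nonnegative juntas. SIAM Journal on Computing 45, 2016.
\bibitem{hks} D.~Haussler, M.~Kearns, R.~Schapire. Bounds on the sample complexity
of Bayesian learning using information theory and the VC dimension.
Machine Learning 14, 1994.
\bibitem{hoe} W.~Hoeffding. Probability inequalities for sums of bounded random
variables. Journal of the American Statistical Association 58, 1963.
\bibitem{kz} A.~Kupavskii, D.~Zakharov. Spread approximations for forbidden
intersections problems. Advances in Mathematics 445, 2024.
\bibitem{ltv} M.~Li, J.~Tromp, P.~Vit\'anyi. Sharpening Occam's razor.
Information Processing Letters 85, 2003.
\bibitem{lmtu} E.~Liberty, M.~Mitzenmacher, J.~Thaler, J.~Ullman.
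Space lower bounds for itemset frequency sketches. PODS, 2016.
\bibitem{lit} N.~Littlestone. From on-line to batch learning. COLT, 1989.
\bibitem{nw} C.~Nair, Y.~N.~Wang. Evaluating hypercontractivity parameters using
information measures. ISIT, 2016.
\bibitem{new} I.~Newman. Private vs.\ common random bits in communication
complexity. Information Processing Letters 39, 1991.
\bibitem{ry} D.~Ryabko. On computability of pattern recognition problems.
ALT, 2005. arXiv:cs/0502074.
\bibitem{sol} D.~Soloveichik. Statistical learning of arbitrary computable
classifiers. arXiv:0806.3537, 2008.
\bibitem{ste} T.~Sterkenburg. On characterizations of learnability with computable
learners. COLT, 2022.
\bibitem{tz} J.~Teutsch, M.~Zimand. On approximate decidability of minimal
programs. arXiv:1409.0496, 2014.
\bibitem{ver} N.~Vereshchagin. Short lists with short programs for functions.
arXiv:1409.5906, 2014.
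\bibitem{wo} M.~B.~Westover, J.~A.~O'Sullivan. Achievable rates for pattern
recognition. IEEE Transactions on Information Theory 54, 2008.
\end{thebibliography}

\end{document}
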